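# The Cost of Committing to One Value Function per Episode in Deterministic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in deterministic systems whose optimal value function $Q^*$ is a linear combination of $d$ known features. Optimistic constraint propagation (OCP) has at most $d$ suboptimal episodes in this setting, but its policy need not be greedy with respect to any single hypothesis. We ask whether this is necessary. An algorithm is *committed* if it selects one hypothesis per episode and acts greedily with respect to it, as posterior sampling, randomized value iteration and global optimism do. We establish that with $A$ actions, the minimax number of suboptimal episodes for committed algorithms is $(d/A)^{(1+o(1))A}$ as $d/A\to\infty$, uniformly in $A$. This is $d^{2+o(1)}$ for two actions, and exponential in $d$ when $A$ is a small constant multiple of $d$. We establish a further lower bound, exponential in $\sqrt d$, that applies when every period has its own weights and the algorithm may take uniformly random actions. We also show that committing to the maximum of two hypotheses restores the bound of $d$.

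## 1. Introduction

Wen and Van Roy [17] showed that value function generalization and efficient exploration are compatible in deterministic systems. Given a hypothesis class $\mathcal Q$ that contains $Q^*$, their algorithm, OCP, has at most $\dim_E[\mathcal Q]$ suboptimal episodes, where $\dim_E$ is the eluder dimension [13]. OCP scores each action by the largest value that any surviving hypothesis assigns to it. Different hypotheses may attain these values, so the resulting trajectory may be one that no member of $\mathcal Q$ recommends.

Much of the literature explores differently, by selecting one hypothesis and following it for a whole episode. Posterior sampling [10] and randomized least-squares value iteration (RLSVI) [12] select it at random. Globally optimistic algorithms [5, 7, 8, 20] select a plausible hypothesis that promises the largest return. There are good arguments for this design. For instance, Osband and Van Roy [11] explain how being optimistic separately at every state-action pair wastes data in stochastic problems.

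The guarantees for such algorithms require assumptions beyond $Q^*\in\mathcal Q$. Even with deterministic dynamics, the randomized algorithm of Wu et al. [19] assumes Bellman completeness. Du et al. [5] point out that deterministic systems with linear $Q^*$ are captured neither by bilinear classes nor by the Bellman eluder dimension, and they leave the search for a broader framework to future work. These observations concern particular analyses. They leave open whether a better analysis, or a better rule for selecting the hypothesis, would match OCP.

Known lower bounds do not settle the matter. Linear $Q^*$ is exponentially hard to learn when rewards are random [15, 18] or transitions are random [14]. Those results apply to all algorithms, so OCP rules out their extension to deterministic systems. The closest positive result is TensorPlan [16, 18], a globally optimistic planner whose cost is polynomial for each fixed number of actions.

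In this paper we determine the cost of following one hypothesis per episode. For a linear class of dimension $d$ with $A$ actions, an adaptation of the TensorPlan argument gives an upper bound of $\binom{d+A}{A}-1$ suboptimal episodes. Our main result is that this bound has the right exponent: *no* rule for selecting the hypothesis does substantially better. The lower bound holds with exact rewards, known transitions and a single initial state. A second construction treats the class used by RLSVI, in which each period has its own weights. Thus the obstacle noted in [5] lies in the form of the algorithms. No framework can give a polynomial guarantee for this problem by running a committed algorithm on the given linear class. We know of no earlier lower bound for committed algorithms in deterministic systems that exceeds the eluder dimension.

Several ideas come from earlier work. Making an episode reveal only whether a few guesses were correct is the strategy of Weisz et al. [15]. Wang et al. [14] use random transitions to end an episode before it becomes informative. In our constructions, the agent's own greedy choices must make the episode uninformative, and they must do so for every weight vector, including vectors far from any plausible one. To arrange this we use an expander estimate from compressed sensing [3] and a standard method for extracting a spread set family (see [1]). In spirit, the separation resembles those between proper and improper learning from equivalence queries [2].

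## 2. Committed Learning in Deterministic Systems

We use the model of [17]. A system $\mathcal M=(\mathcal S,\mathcal A,H,F,R,S)$ has state space $\mathcal S$, actions $\mathcal A=\{1,\dots,A\}$ and periods $t=0,\dots,H-1$. Episode $j$ starts at the $j$th element $x_{j,0}$ of the sequence $S$. Taking action $a$ at state $x$ in period $t$ yields reward $R_t(x,a)$ and, if $t<H-1$, leads to state $F_t(x,a)$. The optimal value function satisfies

$$Q^*_{H-1}=R_{H-1},\qquad Q^*_t(x,a)=R_t(x,a)+\max_b Q^*_{t+1}(F_t(x,a),b).$$

Let $V^*_t(x)=\max_aQ^*_t(x,a)$, and let $R^{(j)}$ be the total reward in episode $j$. The *loss* of the episode is $V_0^*(x_{j,0})-R^{(j)}$, and the episode is *suboptimal* if its loss is positive. The agent knows $\mathcal S$, $\mathcal A$, $H$, a bound $\overline R\ge\sup|R|$ and a class $\mathcal Q$. The system is *coherent* if $Q^*\in\mathcal Q$.

A triple $(x,a,t)$ is *independent* of a set of triples if two members of $\mathcal Q$ agree on the set and disagree at $(x,a,t)$. The eluder dimension is the greatest length of a sequence in which each triple is independent of the earlier ones. By [17, Theorem 1], OCP has at most $\dim_E[\mathcal Q]$ suboptimal episodes in every coherent system. We consider two kinds of linear class.

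- **Shared weights.** Here $Q^\theta_t(x,a)=\phi(x,a,t)^\top\theta$ with $\theta\in\mathbb R^d$, so $\dim_E[\mathcal Q]\le d$.
- **Separate weights.** Here $Q_t(x,a)=\phi(x,a)^\top\theta_t$ with $\theta_0,\dots,\theta_{H-1}\in\mathbb R^d$, so $\dim_E[\mathcal Q]\le dH$.

The *greedy action* for $Q$ is the smallest maximizer of $Q_t(x,\cdot)$. Some convention on ties is needed, since otherwise every policy would be greedy for $Q=0$.

**Definition 1.** An algorithm is *committed* if, after observing $x_{j,0}$, it selects some $Q^{(j)}\in\mathcal Q$ and takes the greedy action for $Q^{(j)}$ throughout episode $j$. The selection may be randomized and may depend on the entire history. An algorithm is *committed with dithering* if it may also decide, in any period and based on everything it has seen, to take a uniformly random action instead.

We do not require $Q^{(j)}$ to fit the data or to have bounded norm, and we place no limit on computation. When run with the class $\mathcal Q$, the following algorithms are covered.

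- **Sampling methods.** Posterior sampling with a prior on coherent systems, RLSVI [12] and null-space randomization [19] are committed.
- **Global optimism.** ELEANOR [20] and GOLF [8] are committed. OLIVE [7], and BiLin-UCB [5] with on-policy or uniform estimation, are committed with dithering.
- **Classical methods.** Least-squares value iteration with $\epsilon$-greedy exploration is committed with dithering.

OCP is not committed. Neither are methods that add a bonus lying outside the class, such as LSVI-UCB [9].

## 3. An Example in Which Commitment Is Inefficient

All of our lower bounds use two elementary lemmas.

**Lemma 1.** *Fix $F$ and a function $Q$. Let $R_{H-1}=Q_{H-1}$, and let $R_t(x,a)=Q_t(x,a)-\max_bQ_{t+1}(F_t(x,a),b)$ for $t<H-1$. Then $Q^*=Q$, and the loss of an episode is $\sum_t[\max_bQ_t(x_t,b)-Q_t(x_t,a_t)]$.*

*Proof.* The first claim follows by backward induction and the second by telescoping. **q.e.d.**

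We call this the system *generated* by $Q$. In our constructions, every state other than an absorbing state of value zero can occur in only one period, and we ignore triples that cannot occur.

**Lemma 2.** *Let $\{\mathcal M_s:s\in\Sigma\}$ be a finite family of systems that differ only in their rewards. Run an algorithm for $J$ episodes with a reference reward function $R^\circ$ in place of these rewards. Suppose each episode $j$ of this run determines a set $B_j\subseteq\Sigma$ such that:*

1. *for $s\notin B_j$, the rewards of $\mathcal M_s$ equal $R^\circ$ along the episode, and the episode has loss at least $\Delta$ in $\mathcal M_s$;*
2. *$\mathbb E|B_j|\le\beta|\Sigma|$.*

*Then for some $s$, with probability at least $1-J\beta$, the algorithm loses at least $\Delta$ in each of its first $J$ episodes in $\mathcal M_s$. If the common function $F$ is random, this holds for some $s$ and some realization of $F$.*

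*Proof.* Extend the algorithm arbitrarily, within its type, to histories that no coherent system produces. Fix its random choices and $F$. If $s\notin\bigcup_jB_j$, induction over time shows that the run in $\mathcal M_s$ coincides with the reference run. For uniformly random $s$, this event has probability at least $1-J\beta$. **q.e.d.**

**Example 1.** Let $A=2$, $H\ge2$ and $\Sigma=\{1,2\}^{H-1}$. The state is the word formed by the actions taken so far. Choose distinct numbers $\eta_s\in(0,1)$ for $s\in\Sigma$. For $t<H-1$, let $Q^s_t(x,a)$ be $1+\eta_s$ if $xa$ is a prefix of $s$, and $\eta_s$ otherwise. In the last period, let

$$Q^s_{H-1}(x,1)=0,\qquad Q^s_{H-1}(x,2)=\begin{cases}\eta_s,&x\ne s,\\-\eta_s,&x=s.\end{cases}$$

Let $\mathcal Q=\{Q^s:s\in\Sigma\}$, and let $\mathcal M_s$ be generated by $Q^s$.

At each triple, the map $s\mapsto Q^s_t(x,a)$ is either constant or injective. Hence $\dim_E[\mathcal Q]=1$, and OCP has at most one suboptimal episode. An agent committed to $Q^y$ spells the word $y$ and then takes action 1. Unless $y=s$, it sees only zero rewards and loses more than 1. By Lemma 2, every committed algorithm has a system in which, with probability at least $1/2$, its first $2^{H-2}$ episodes are all suboptimal.

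An agent that spells any word and then takes action 2 learns $s$ at once, but no hypothesis recommends doing so. The example depends on having excluded all such hypotheses. A linear class contains every combination of the plausible hypotheses, so it requires a different argument.

## 4. Global Optimism

We first give an upper bound for shared weights.

**Algorithm 1 (Global Optimism).** In each episode $j$:

1. Let $\Theta_j$ be the set of $\theta$ for which $Q^\theta$ satisfies the Bellman equation at every step observed so far.
2. Select $\theta_j\in\Theta_j$ maximizing $\min\{H\overline R,\ \max_aQ_0^\theta(x_{j,0},a)\}$.
3. Act greedily with respect to $Q^{\theta_j}$.

The set $\Theta_j$ is a nonempty finite union of polyhedra. Step 2 therefore reduces to finitely many bounded linear programs, and its maximum is attained.

**Theorem 1.** *For any class with shared weights and any coherent system, Algorithm 1 has at most $\binom{d+A}{A}-1$ suboptimal episodes.*

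The proof, given in Appendix A, applies the device behind TensorPlan [16]: if the minimum of $A$ affine functions vanishes, so does their product. With separate weights, the same proof gives the bound $H\binom{2d+A}{A}$.

## 5. Sample Complexity of Committed Algorithms

We now turn to lower bounds. In both constructions, $\Sigma$ is a finite set and $W$ is a space of real functions on $\Sigma$ that contains the constants. Features are elements of $W$, and a weight vector is a linear functional $\theta$ on $W$. The value assigned to an action with feature $\phi$ is $\theta(\phi)$. Choosing a basis of $W$ recovers the usual description with $\dim W$ coordinates.

Evaluation at a point $s\in\Sigma$ is one such functional. We denote by $\mathcal M_s$ the system generated by the corresponding value function. The agent may use any functional.

### 5.1. Learning with Shared Weights

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C\ge2$ with the following property. For all $A\ge2$ and $d\ge CA$, there exist a class with $d$ shared weights and a finite family of coherent systems, with $H=5d+1$ and $\overline R=21d^2$, such that:*

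1. *the systems have the same transitions and the same single initial state;*
2. *every committed algorithm has a system in the family in which, with probability at least $1/2$, it loses at least 8 in each of its first $\lfloor(d/A)^{(1-\varepsilon)A}\rfloor$ episodes.*

*The conclusion persists if the algorithm may break ties arbitrarily whenever $Q^{(j)}\neq0$.*

Let $J^*(d,A)$ be the worst case, over classes with $d$ shared weights, horizons and reward bounds, of the minimax expected number of suboptimal episodes among committed algorithms. Since $\binom{d+A}{A}\le(e(1+d/A))^A$, Theorems 1 and 2 give the following.

**Corollary 1.** *As $d/A\to\infty$, uniformly over $A\ge2$,*

$$\log J^*(d,A)=(1+o(1))\,A\log(d/A).$$

*Moreover, $J^*(d,\lfloor d/C\rfloor)=2^{\Theta(d)}$ for a sufficiently large constant $C$.*

For unrestricted algorithms, the corresponding quantity is at most $d$ for every $A$.

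#### 5.1.1. Constructive Proof for Theorem 2

The system will question the agent to find the $A$ largest coordinates of its weight vector. It will then use those coordinates to steer the agent to an uninformative final reward. This works only if every weight vector has $A$ substantial positive coordinates, and those coordinates rarely all belong to the true solution. The next lemma, proved in Appendix B, provides both properties.

A *transversal* of a partitioned set is a subset with exactly one element in each block.

**Lemma 3.** *For every $\eta\in(0,1/2)$ there is an integer $L\ge2$ such that the following holds for all $A\ge2$ and $m\ge L$. There exist a set $I$, partitioned into $n$ blocks of size $m$ with $A\le n\le LA$, and a nonempty family $\Sigma$ of transversals. Let $g_i(s)=\mathbf 1[i\in s]$ and $W=\operatorname{span}\{g_i:i\in I\}$. Then:*

*(a) each $A$-element subset of $I$ is contained in at most a fraction $m^{-(1-2\eta)A}$ of the members of $\Sigma$;*

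*(b) if $\theta$ is a nonzero functional on $W$ with $\theta(1)\ge0$, and $\lambda$ is the $A$th largest of the numbers $\theta_i=\theta(g_i)$, then $\lambda>0$ and $\max_i\theta_i\le4|I|^2\lambda$.*

The functions $g_i$ in each block sum to 1, so $W$ contains the constants. We apply the lemma with

$$\eta=\varepsilon/3,\qquad C=(64L^2)^{1/\eta},\qquad m=\lfloor d/(LA)\rfloor .$$

Then $m\ge L$ and $\dim W\le|I|\le d$.

**Menus.** The state is the list of actions taken so far. Each state carries a *menu* of $A$ nonnegative functions in $W$, one for each action. The *bill* is the sum of the entries chosen so far. The feature of an action is minus the bill that results from taking it. This has two consequences.

- An agent committed to $\theta$ always chooses an entry $g$ that minimizes $\theta(g)$.
- In $\mathcal M_s$, the reward in a period $t<H-1$ is the smallest value at $s$ among the entries of the next menu. The last reward is minus the final bill, evaluated at $s$.

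We say that the system *stops* when all later menus consist of zeros. When the agent chooses an entry $cg_i$, we say that $i$ is *charged* $c$.

**Selection.** For $U\subseteq I$ and $c>0$, a *knockout* on $U$ starts with the first $A-1$ elements of $U$ as survivors. It adds each remaining element in turn, offers the menu $(cg_i)$ indexed by the resulting $A$ elements, and drops the element that the agent chooses.

The procedure $\mathrm{Select}(U,c)$ returns $U$ immediately if $|U|\le A$. Otherwise it runs a knockout on $U$, sets aside the first survivor $i_0$, and runs a knockout on $U\setminus\{i_0\}$. It returns $i_0$ together with the survivors of the second knockout.

**Lemma 4.** *$\mathrm{Select}(U,c)$ offers at most $2|U|$ menus and returns $\min\{A,|U|\}$ elements. Each element is charged at most $2c$, each returned element at most $c$, and all but at most $2A$ elements exactly $2c$. If the agent is committed to $\theta$, then $\theta_i\ge\theta_{i'}$ for every returned $i$ and every unreturned $i'\in U$.*

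The proof is in Appendix C.

**The system.** An episode has four phases.

0. Offer the menu $(4n,0,\dots,0)$ of constant functions. If the agent takes action 1, stop.
1. Run $\mathrm{Select}(\cdot,2)$ on each block. Let $U_1$ be the union of the returned sets, so that $A\le|U_1|\le nA$.
2. Run $\mathrm{Select}(U_1,1)$, and let $T$ be the returned set of $A$ elements.
3. Let $c_i$ be the total charge to $i$ so far. For each $i$ with $c_i<4$ in turn, offer the entry $(4-c_i)g_i$ together with the entries $17d^2g_{i'}$ for $A-1$ elements $i'\in T\setminus\{i\}$. If the agent chooses one of the latter, stop. After the last such $i$, stop.

By Lemma 4, $c_i\le4$ for every $i$, and at most $2A$ elements of each block have $c_i<4$. The phases take at most $1+2|I|+2|I|+|I|\le H$ periods. Rewards before the last period lie in $[0,4]$, and the final bill is at most $4n+17d^2$. Hence $|R|\le21d^2$.

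**Lemma 5.** *For a committed agent, the final bill is the constant function $4n$.*

*Proof.* Let $\theta$ be the agent's functional. If $\theta=0$ or $\theta(1)<0$, the agent takes action 1 in Phase 0, and the bill is $4n$. An agent that reaches Phase 1 therefore satisfies the hypotheses of Lemma 3(b).

At least $A$ elements of $I$ have $\theta_i\ge\lambda$. By Lemma 4, the same is true of $U_1$, and then of $T$. So for every $i$ and every $i'\in T$,

$$(4-c_i)\theta_i\le16d^2\lambda<17d^2\theta_{i'}.$$

The agent thus chooses $(4-c_i)g_i$ at every menu of Phase 3. The final bill is $4\sum_ig_i=4n$. The convention on ties was used only when $\theta=0$. **q.e.d.**

*Proof for Theorem 2.* Let $R^\circ$ be $0$ before the last period and $-4n$ in the last period.

Each menu in Phase 1 involves at least two elements of one block, so its smallest entry is zero at every $s$. Phases 2 and 3 together offer at most $4nA$ menus. Each consists of positive multiples of $g_i$ for $i$ in some $A$-element set $P$. Its smallest entry at $s$ is zero unless $P\subseteq s$.

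Let $B_j$ be the set of $s$ that contain one of the sets $P$ used in episode $j$. If $s\notin B_j$, then by Lemma 5 the rewards in $\mathcal M_s$ equal $R^\circ$ along the episode. The optimal initial value is $0$, so the loss is $4n\ge8$.

By Lemma 3(a), we may apply Lemma 2 with $\beta=4LA^2m^{-(1-2\eta)A}$. Since $m\ge d/(2LA)$ and $8LA^2\le(32L)^A$,

$$\frac1{2\beta}\ge\left[\frac{(d/A)^{1-2\eta}}{64L^2}\right]^A\ge(d/A)^{(1-3\eta)A}=(d/A)^{(1-\varepsilon)A}.$$

The theorem follows. **q.e.d.**

### 5.2. Learning with Separate Weights

The preceding construction uses the agent's early answers to predict its later choices. With separate weights these are unrelated, and the agent has much more freedom. When the initial state is fixed, this freedom is enough.

**Proposition 1.** *For any class with separate weights, some committed algorithm has at most $H(dH+1)$ suboptimal episodes in every coherent system with a single initial state.*

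The proof, given in Appendix D, simulates OCP one step at a time. OCP itself needs no assumption on initial states, but the next theorem shows that committed algorithms do.

**Theorem 3.** *For every $n\ge1$ there is a class with separate weights, with*

$$d\le144n^2,\qquad H=15n^3,\qquad A=2\lceil e^{n/72}\rceil+24,$$

*that has the following property. Every algorithm that is committed with dithering has a coherent system with $|R|\le16$ in which, with probability at least $1/2$, it loses at least 5 in each of its first $J=\lfloor e^{n/72}/(32n^3)\rfloor$ episodes.*

Thus committed algorithms need $2^{\Omega(\sqrt d)}$ episodes, while OCP has at most $dH=O(n^5)$ suboptimal ones. In particular, RLSVI has no polynomial guarantee under coherence alone, however it is tuned. Likewise, the completeness assumption of [19] cannot be replaced by coherence.

#### 5.2.1. Constructive Proof for Theorem 3

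Let $\Sigma\subseteq\{1,\dots,12\}^n$ consist of $\lceil e^{n/72}\rceil$ words, any two of which agree in at most $n/6$ positions. Such words can be chosen one at a time. Indeed, by Hoeffding's inequality, each word rules out at most a fraction $e^{-n/72}$ of all words. Define

$$g_{i,y}(s)=\mathbf 1[s_i=y],\qquad \alpha_b=\frac1n\sum_{i=1}^ng_{i,b_i}\quad(b\in\Sigma).$$

Then $\alpha_b(b)=1$, and $0\le\alpha_b(s)\le1/6$ for $s\ne b$. Let $W$ be the span of the products $g_{i,y}g_{i',y'}$. It contains the constants and each $g_{i,y}$, and $\dim W\le144n^2$.

**States and features.** Each of the first $J$ episodes starts at its own initial state. A later state records the initial state, the actions taken, and certain *labels* described below. This record determines a *potential* $u\in W$ and a set $B\subseteq\Sigma$ of *named* words. Initially $u=0$ and $B=\varnothing$.

Each action has a feature $\kappa+u'$, where $\kappa$ is a constant and $u'$ is the next potential. An action that names $b$ adds $b$ to $B$. An *exit* is an action with $u'=0$ that leads to an absorbing state where all features vanish. The periods form $5n^3$ rounds of three stages, with the following actions.

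1. For each $b\notin B$, an action names $b$ and has $u'=6\alpha_b$ and $\kappa=u(b)-6$.
2. The state has a label $\omega\in\{0,\dots,n\}$, and the following actions have $\kappa=0$.
   - If $\omega=0$, then for each $b\notin B$, an action names $b$ and has $u'=u\alpha_b$.
   - If $\omega=i\ge1$, then for each symbol $y$, an action has $u'=ug_{i,y}$.
3. The state has a label $(i,Y)$, where $i$ is a position and $Y$ is a set of at most two symbols. There are $79n$ such labels. One exit has $\kappa=0$. For each $b\notin B$ with $u(b)>0$, an action names $b$ and has
$$u'=\psi_b:=6\alpha_b-4\sum_{y\in Y}g_{i,y},\qquad\kappa=u(b)-\psi_b(b).$$

At every stage, all remaining actions are exits with $\kappa=-6$. These make up at least half of $\mathcal A$. Exits receive the smallest indices. The other actions are ordered lexicographically by $b$, or by increasing $y$.

The features are defined for all possible records and are known to the agent. We draw $F$ at random by choosing the label of each successor state uniformly, independently across state-action pairs. Each realization is a deterministic system.

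**Lemma 6.** *All features take values in $[-10,6]$. At every non-absorbing state and for every $s\notin B$, the largest value at $s$ among the features of the actions is $u(s)$.*

**Lemma 7.** *Fix $u$ and $B$ at Stage 2, and fix functionals $\theta$ and $\theta'$ for Stages 2 and 3. There are labels for these two stages under which greedy play takes an exit in one of them.*

Both lemmas are proved in Appendix E. The idea behind Lemma 7 is that a suitable Stage 3 label leaves at most one word $b^\dagger$ that $\theta'$ can prefer to exiting. At Stage 2, either the agent disagrees with $b^\dagger$ at some position, or it can be made to name $b^\dagger$. In both cases $b^\dagger$ is unavailable at Stage 3.

*Proof for Theorem 3.* Lemma 6 gives $|R|\le16$. Let $R^\circ$ assign to each action its constant $\kappa$.

In the reference run, let $B_j$ be the set of words named in episode $j$ if the agent takes an exit, and let $B_j=\Sigma$ otherwise. Suppose $s\notin B_j$. By Lemma 6, each action before the exit has reward $\kappa+u'(s)-u'(s)=\kappa$ in $\mathcal M_s$. The exit also has reward $\kappa$, and later rewards are zero. The optimal initial value is $0$, and the first action has value at most $-5$. Hence the loss is at least 5.

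It remains to bound $\mathbb E|B_j|$. Each episode visits new states until it exits. Its labels are therefore uniform and independent of everything observed before them, including the selected functionals.

Condition on the history through Stage 1 of a round, with no exit so far. With probability $1/(n+1)$, the Stage 2 label is the one given by Lemma 7. If the agent then dithers, it exits with probability at least $1/2$. If it acts greedily and does not exit, then with probability $1/(79n)$ the Stage 3 label is the one given by Lemma 7. In that case it exits with probability at least $1/2$, whether or not it dithers.

Each round therefore produces an exit with conditional probability at least $1/(158n(n+1))\ge1/(316n^2)$. The probability of never exiting is at most $e^{-5n/316}\le e^{-n/72}$. At most $H$ words are named in an episode, so

$$\mathbb E|B_j|/|\Sigma|\le(1+15n^3)e^{-n/72}\le16n^3e^{-n/72}.$$

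Lemma 2 completes the proof. **q.e.d.**

## 6. Learning with Two Hypotheses

The lower bounds do not arise from fixing a policy at the start of an episode, nor from the size of its description. Two weight vectors suffice.

**Proposition 2.** *For any class with $d$ shared weights on a finite state space, there is an algorithm that, in each episode, acts greedily with respect to the pointwise maximum of two members of $\mathcal Q$. It has at most $d$ suboptimal episodes in every coherent system.*

With separate weights, the bound is $dH$. The proposition is the argument of [17] combined with two familiar devices: perturbing in the null space of the data [19], and maximizing over several perturbed estimates [6].

*Proof.* Maintain a list of triples at which $Q^*$ is known, and let $Z$ be the span of their features. Let $\hat\theta$ fit the known values.

There are finitely many features, so some $\xi\perp Z$ has $\phi^\top\xi\ne0$ for every feature $\phi\notin Z$. Scale $\xi$ so that $|\phi^\top\xi|>|\phi^\top\hat\theta|+H\overline R$ for all such $\phi$. Act greedily with respect to

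$$\max\{Q^{\hat\theta+\xi},Q^{\hat\theta-\xi}\}=Q^{\hat\theta}+|Q^\xi|.$$

This function equals $Q^*$ at triples whose feature is in $Z$, and exceeds $H\overline R$ at all others. So if the chosen feature is in $Z$, the features of all alternative actions are in $Z$ too, and the chosen action is optimal.

A suboptimal episode must therefore contain a triple whose feature is outside $Z$. All actions after the last such triple are optimal, so its value under $Q^*$ is the observed reward from that period onward. Adding it to the list increases $\dim Z$, which can happen at most $d$ times. **q.e.d.**

## 7. Conclusion

We have shown that OCP's freedom to combine hypotheses within an episode is essential to its efficiency. An algorithm that follows one linear hypothesis per episode needs $(d/A)^{(1+o(1))A}$ suboptimal episodes in the worst case, and global optimism attains this rate. Separate weights and uniform dithering do not remove the exponential cost, whereas a second hypothesis does.

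Some questions remain open. Theorem 2 does not allow dithering, and it does not determine $J^*(d,A)$ when $A$ is much larger than $d$. Theorem 3 uses exponentially many actions and does not cover Boltzmann exploration. It would be interesting to know whether the dependence on $A$ with separate weights matches Corollary 1. Another direction is the agnostic case [4, 17], where it is unclear how many hypotheses an efficient algorithm must combine.

## Appendix A. Proof for Theorem 1

Set $Q^\theta_H=0$. For an observed step $(x,a,t)$ with reward $\rho$ and successor $x'$, define the affine functions

$$\delta_{t,b}(\theta)=Q^\theta_t(x,a)-\rho-Q^\theta_{t+1}(x',b),\qquad b\in\mathcal A.$$

The Bellman equation at this step states that $\min_b\delta_{t,b}(\theta)=0$. The true parameter $\theta^*$ satisfies all of these equations. Since $V_0^*\le H\overline R$, Step 2 gives $\max_aQ_0^{\theta_j}(x_{j,0},a)\ge V_0^*(x_{j,0})$.

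Suppose episode $j$ is suboptimal. Because its actions are greedy, telescoping along the episode gives

$$\sum_t\min_b\delta_{t,b}(\theta_j)=\max_aQ_0^{\theta_j}(x_{j,0},a)-R^{(j)}>0.$$

So for some $t$, every $\delta_{t,b}(\theta_j)$ is positive. Let $p_j=\prod_b\delta_{t,b}$. This polynomial has degree at most $A$. It is positive at $\theta_j$, and it vanishes at $\theta^*$ and at every $\theta_{j'}$ with $j'>j$.

The polynomials $p_j$ are linearly independent. To see this, evaluate a nontrivial linear combination at $\theta_j$, where $j$ is the largest index with a nonzero coefficient. They all lie in the space of polynomials of degree at most $A$ that vanish at $\theta^*$, which has dimension $\binom{d+A}{A}-1$. **q.e.d.**

## Appendix B. Proof for Lemma 3

Choose $L\ge1/\eta$ so large that

$$3200\log_2\!\big(e(1+L/128)\big)\le\eta L.$$

Start with a set $I_0$ consisting of $LA$ blocks of size $m$. Put $w=128A$ and $D=5\lceil\log_2(Lm)\rceil+10$. Since $m\ge L\ge2$, we have $D\le25\log_2m$.

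**Step 1: an expander.** Take $D$ groups of $w$ buckets. Join each element of $I_0$ to one uniformly random bucket in each group, independently. Let $\Gamma(U)$ denote the set of buckets joined to $U$. We claim that with positive probability,

$$|\Gamma(U)|>\tfrac45D|U|\qquad\text{whenever }1\le|U|\le2A.\tag{1}$$

Fix $U$ with $|U|=k$ and reveal its $Dk$ edges in turn. Each edge reaches a previously reached bucket with conditional probability at most $k/w$. Failure of (1) requires at least $Dk/5$ such edges, so it has probability at most

$$2^{Dk}(k/w)^{Dk/5}=\big(k/(4A)\big)^{Dk/5}.$$

There are at most $(eLAm/k)^k$ sets of size $k$. The probability that any of them fails is at most

$$\left[\frac{eLm}{4}\Big(\frac{k}{4A}\Big)^{D/5-1}\right]^k\le(e/8)^k.$$

These bounds sum to less than 1. Fix a graph that satisfies (1).

**Step 2: equal loads.** The *load* of a transversal on a bucket is the number of its elements joined to that bucket. Within each group the loads sum to $LA$. The number of possible load vectors is therefore at most

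$$\binom{LA+w}{w}^D\le\big(e(1+L/128)\big)^{128AD}\le m^{\eta LA}.$$

Hence some family $\Sigma_1$ of at least $m^{(1-\eta)LA}$ transversals has a common load vector.

**Step 3: property (a).** Let $\gamma=m^{-(1-2\eta)}$. Choose $T_0\subseteq I_0$ maximal under inclusion among the sets satisfying

$$|\{s\in\Sigma_1:T_0\subseteq s\}|\ge\gamma^{|T_0|}|\Sigma_1|.$$

The empty set satisfies this condition, so $T_0$ exists. Let $I$ be the union of the $n$ blocks that do not meet $T_0$, and let

$$\Sigma=\{s\setminus T_0:s\in\Sigma_1,\ T_0\subseteq s\}.$$

Then $m^n\ge|\Sigma|\ge\gamma^{LA}|\Sigma_1|\ge m^{\eta LA}\ge m^A$, so $n\ge A$. By maximality, a nonempty set $P\subseteq I$ lies in fewer than $\gamma^{|T_0|+|P|}|\Sigma_1|\le\gamma^{|P|}|\Sigma|$ members of $\Sigma$. This proves (a).

**Step 4: property (b).** Write $N=|I|=nm$ and $\tau=\theta(1)\ge0$, and write $i\sim v$ if $i\in I$ is joined to bucket $v$. The members of $\Sigma$ still have common loads $\ell_v\ge0$, with $\sum_v\ell_v=Dn$. Thus $\sum_{i\sim v}g_i$ is the constant function $\ell_v$, and

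$$\sum_{i\sim v}\theta_i=\ell_v\tau\ge0.\tag{2}$$

The numbers $\theta_i$ in each block sum to $\tau$, and there are at least $A$ blocks. Hence $\lambda\ge\tau/m\ge0$, and so $n\tau\le N\lambda$.

Let $T$ index $A$ largest values of $\theta_i$. Let $T'\supseteq T$ consist of the elements of $I$ that have at least half of their buckets in $\Gamma(T)$. Then $|T'|<2A$. Otherwise, a set $U$ of size $2A$ with $T\subseteq U\subseteq T'$ would have $|\Gamma(U)|\le DA+DA/2$, contradicting (1).

An element $i\notin T'$ has a bucket outside $\Gamma(T)$. Every element joined to that bucket has value at most $\lambda$, so (2) gives $\theta_i\ge-N\lambda$. Therefore

$$|\theta_i|\le N\lambda\qquad(i\notin T').\tag{3}$$

Combining (2) and (3),

$$\sum_v\Big|\sum_{i\in T',\,i\sim v}\theta_i\Big|\le Dn\tau+DN^2\lambda\le2DN^2\lambda.\tag{4}$$

We bound the left side from below as in [3]. Order $T'$ by decreasing $|\theta_i|$. Let $k_i$ count the buckets of $i$ that are joined to an earlier element of $T'$. For every initial segment $U$ of this order, (1) gives

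$$\sum_{i\in U}k_i=D|U|-|\Gamma(U)|\le D|U|/5.$$

Summation by parts yields $\sum_{T'}k_i|\theta_i|\le(D/5)\sum_{T'}|\theta_i|$. At each bucket, the absolute value of the sum is at least the absolute value of its first term minus those of its other terms. The left side of (4) is therefore at least

$$\sum_{i\in T'}(D-2k_i)|\theta_i|\ge\frac{3D}5\sum_{i\in T'}|\theta_i|.$$

It follows that $\sum_{T'}|\theta_i|\le4N^2\lambda$. Together with (3), this gives $\max_i|\theta_i|\le4N^2\lambda$. Since the $g_i$ span $W$ and $\theta\neq0$, we conclude that $\lambda>0$. **q.e.d.**

## Appendix C. Proof for Lemma 4

The case $|U|\le A$ is immediate, so assume $|U|>A$. A knockout charges $c$ once to each participant other than its $A-1$ final survivors. No returned element is charged in the second knockout. The statements about menus and charges follow.

A committed agent always drops a smallest of the $A$ current values $\theta_i$. The least surviving value therefore never decreases, and it is at least every value dropped so far. Hence each knockout retains $A-1$ largest values.

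In particular, at most $A-2$ elements of $U$ have value greater than $\theta_{i_0}$. The survivors of the second knockout are at least as large as every unreturned element. If an unreturned element exceeded $\theta_{i_0}$, then it and these $A-1$ survivors would all exceed $\theta_{i_0}$, a contradiction. **q.e.d.**

## Appendix D. Proof for Proposition 1

Call an action *exposed* at a state if it is greedy there for some weight vector. Modify the system and its features by replacing each unexposed action with a copy of an exposed one. The greedy action for $Q^*$ is always exposed. By backward induction, the modified system is coherent and has the same $V^*$.

Each period has its own weights, so a committed episode can follow any path of exposed actions whose states are known in advance. One episode of OCP in the modified system can thus be simulated by $H$ committed episodes. Each repeats the known part of the path and extends it by one action.

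The analysis of OCP maintains a list of triples, computed from the observations. By [17, Lemma 3 and the proof of Theorem 1], at most $dH$ episodes contain a triple independent of the current list, and every other episode is optimal. The agent simulates OCP until the first episode with no such triple, and then repeats that path forever. **q.e.d.**

## Appendix E. Detailed Proofs for Theorem 3

### E.1. Proof for Lemma 6

Once $b$ has been named, $\alpha_b\le1/6$ on $\Sigma\setminus B$. By induction, on $\Sigma\setminus B$ the potential takes values in $[-4,1]$ at Stage 1 and in $[0,1]$ at Stages 2 and 3.

At Stage 1, a naming action has $\kappa\in[-10,-5]$, and its $u'$ takes values in $[0,6]$. At Stage 2, the features of non-exit actions take values in $[0,6]$. At Stage 3, $\psi_b(b)\in\{2,6\}$, so a naming action has $\kappa\in[-6,-1]$, and $\psi_b$ takes values in $[-4,6]$. This proves the first claim.

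Now fix $s\notin B$. Exits with $\kappa=-6$ have value below $u(s)$.

- At Stage 1, naming $s$ has value $u(s)$. Naming $b\ne s$ has value at most $1-6+1=-4\le u(s)$.
- At Stage 2, every non-exit action has value $u(s)\ge0$ times a number in $[0,1]$. That number is 1 for $b=s$ or $y=s_i$.
- At Stage 3, naming $b\ne s$ has value at most $u(b)-2+1\le0$. One exit has value $0$. If $u(s)>0$, naming $s$ is available and has value $u(s)$.

In each case the maximum is $u(s)$. **q.e.d.**

### E.2. Proof for Lemma 7

We first choose the Stage 3 label. Let $(i,Y)$ maximize $\sum_{y\in Y}\theta'(g_{i,y})$ over all labels, and call the maximum $\Lambda$. Since $Y$ may be empty, $\Lambda\ge0$.

Let $b\ne b'$ be words in $\Sigma$. At a position $k$ where they differ, $\theta'(g_{k,b_k})+\theta'(g_{k,b'_k})\le\Lambda$. At a position where they agree, this sum is at most $2\Lambda$. Hence

$$\theta'(\alpha_b)+\theta'(\alpha_{b'})\le\tfrac76\Lambda.$$

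So at most one word $b^\dagger$ has $\theta'(\alpha_{b^\dagger})>\frac23\Lambda$. Every other word $b$ satisfies $\theta'(\psi_b)=6\theta'(\alpha_b)-4\Lambda\le0$. If an action naming such a word $b$ is available, its constant $\kappa$ lies in $[-6,-1]$, so its value under $\theta'$ is at most

$$\kappa\,\theta'(1)\le\max\{0,\,-6\,\theta'(1)\}.$$

The right side is the value of an exit, and exits have the smallest indices. Greedy play at Stage 3 therefore exits unless an action naming $b^\dagger$ is available.

We now choose the Stage 2 label. If $b^\dagger$ does not exist or already belongs to $B$, any label works. Otherwise, for each position $k$, let $y_k$ be the smallest maximizer of $y\mapsto\theta(ug_{k,y})$.

Suppose $y_k\ne b^\dagger_k$ for some $k$, and take $\omega=k$. Greedy play either exits or chooses $y_k$. In the latter case the next potential vanishes at $b^\dagger$, so no action names $b^\dagger$ at Stage 3.

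Suppose instead that $y_k=b^\dagger_k$ for all $k$, and take $\omega=0$. The word $b^\dagger$ maximizes every term of

$$\theta(u\alpha_b)=\frac1n\sum_k\theta(ug_{k,b_k}).$$

Any other maximizing word $b$ must also maximize every term, so $b_k\ge b_k^\dagger$ for all $k$. Thus $b^\dagger$ is the lexicographically first maximizer. Greedy play either exits or names $b^\dagger$, and again no action names $b^\dagger$ at Stage 3. **q.e.d.**

## References

[1] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

[2] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 1990.

[3] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton Conference*, 2008.

[4] S. Du, J. Lee, G. Mahajan, R. Wang. Agnostic Q-learning with function approximation in deterministic systems: Near-optimal bounds on approximation error and sample complexity. *NeurIPS*, 2020.

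[5] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

[6] H. Ishfaq, Q. Cui, V. Nguyen, A. Ayoub, Z. Yang, Z. Wang, D. Precup, L. Yang. Randomized exploration for reinforcement learning with general value function approximation. *ICML*, 2021.

[7] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[8] C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.

[9] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

[10] I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

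[11] I. Osband, B. Van Roy. Why is posterior sampling better than optimism for reinforcement learning? *ICML*, 2017.

[12] I. Osband, B. Van Roy, Z. Wen. Generalization and exploration via randomized value functions. *ICML*, 2016.

[13] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

[14] Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.

[15] G. Weisz, P. Amortila, Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

[16] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, Cs. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021.

[17] Z. Wen, B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. *Mathematics of Operations Research*, 2017. arXiv:1307.4847.

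[18] G. Weisz, Cs. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

[19] R. Wu, A. Sekhari, A. Krishnamurthy, W. Sun. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. *ICLR*, 2025.

[20] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.
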